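\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\xn}{x^{(n)}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Strong convergence, one inverse at a time]{Strong convergence of
non-commutative rational expressions, one inverse at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Yin says that if a sequence of tuples of non-commutative
random variables converges strongly, and the limit lies in the domain of a
rational expression, then the sequence eventually lies in that domain and
the norms and traces of the values converge.

We give a short proof by induction on the number of inversion signs. One
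inverse is replaced by a polynomial, and the error is bounded by norms of
expressions for which the theorem is already known. The argument uses the
geometric series and basic facts about positive elements. It involves no
product algebra, ultraproduct or linearization, and the states need not be
faithful or tracial.
\end{abstract}

\maketitle

\section{Introduction}

Voiculescu \cite{Voi91} discovered that the mixed moments of independent
GUE matrices $X_1^{(n)},\dots,X_m^{(n)}$ converge to those of free
semi-circular elements $s_1,\dots,s_m$. Haagerup and Thorbj{\o}rnsen
\cite{HT05} proved that these elements also govern the norms: almost surely,
\[
\lim_{n\to\infty}\|p(X_1^{(n)},\dots,X_m^{(n)})\|=\|p(s_1,\dots,s_m)\|
\]
for every non-commutative polynomial $p$. The same behaviour was later
found for the real and symplectic Gaussian ensembles \cite{Sch05}, for Haar
unitaries \cite{CM14} and for many other models, which are surveyed in
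\cite{vH25}.

The abstract setting is that of a $C^*$-probability space, by which we mean
a unital $C^*$-algebra with a state. Polynomials are taken in $2m$
non-commuting indeterminates. For an $m$-tuple $y$ we abbreviate $p(y,y^*)$
to $p(y)$, and we do the same for rational expressions.

\begin{defn}
Let $\xn$, $n\in\mathbb{N}$, and $x$ be $m$-tuples in $C^*$-probability
spaces $(\A^{(n)},\tau^{(n)})$ and $(\A,\tau)$. We say that $\xn$
\emph{converges strongly} to $x$ if
\[
\|p(\xn)\|\to\|p(x)\|\qquad\text{and}\qquad
\tau^{(n)}(p(\xn))\to\tau(p(x))
\]
for every polynomial $p$.
\end{defn}

Yin \cite{Yin18} showed that one may then allow inverses as well. He worked
with faithful traces, an assumption that we will not need. Section 2 fixes
the notation, and Section 3 proves his result in the following form.

\begin{thm*}
Let $\xn$ converge strongly to $x$, and let $r$ be a rational expression
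defined at $x$. Then $r$ is defined at $\xn$ for all large $n$, and
\[
\|r(\xn)\|\to\|r(x)\|,\qquad \tau^{(n)}(r(\xn))\to\tau(r(x)).
\]
\end{thm*}

The idea is to write $r=w+us^{-1}v$ and to compare it with $w+uqv$, where
$q$ is a polynomial with $q(x)$ close to $s(x)^{-1}$. Three strict norm
inequalities guarantee both that $s$ is invertible and that the two
expressions are close. These inequalities involve only expressions with
fewer inverses than $r$. So the theorem itself, used as an induction
hypothesis, carries them from $x$ to $\xn$.

The closest earlier argument is Yin's, and we keep two of its ideas:
approximation by polynomials, and the classical fact that a unital
$C^*$-subalgebra is closed under inverses. Polynomial approximation is also
how continuous functions of a self-adjoint variable are treated in
\cite[Proposition 2.1]{CM14}, and testing invertibility with an approximate
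inverse is a standard Banach algebra device. Our contribution is the
arrangement of the induction. Yin inducts on the depth to which inverses
are nested. At each level he first follows the bottom of the spectrum of
$ss^*$, and uses stable finiteness, to show that the inverses exist and are
bounded. He then works in the product of all the algebras to find a
polynomial that approximates $r$ uniformly in $n$. Here a single estimate
replaces both stages.

There are two other natural routes. Linearization, mentioned for this
purpose in the introduction of \cite{CMMPY}, reduces $r$ to the inverse of
one matrix of polynomials. It requires a representation theorem
\cite{HMS18} and strong convergence with matrix coefficients, after which
that inverse still has to be treated. Alternatively, strong convergence
embeds the $C^*$-algebra generated by $x$ into an ultraproduct (see
\cite[3.8]{Pis16}), or into $\prod\A^{(n)}/\bigoplus\A^{(n)}$. To deduce
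the theorem this way, one constructs the quotient and the embedding, uses
closure under inverses, lifts inverses from the quotient inductively by a
geometric series, and finally returns from ultralimits or upper limits to
ordinary limits. Of these steps, our proof retains only closure under
inverses and an induction using the geometric series.

Applying the theorem at each point of the underlying probability space
recovers the statement for random matrices in \cite{Yin18}.

\begin{cor}
Let $X^{(n)}$ be tuples of $n\times n$ random matrices which, with the
normalized traces $\tr_n$, almost surely converge strongly to a tuple $x$
in $(\A,\tau)$. Then, almost surely, every rational expression $r$ defined
at $x$ is eventually defined at $X^{(n)}$ and satisfies
\[
\|r(X^{(n)})\|\to\|r(x)\|,\qquad \tr_n(r(X^{(n)}))\to\tau(r(x)).
\]
\end{cor}

\section{Rational expressions and their values}

It is convenient to write rational expressions with the brackets multiplied
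out.

\begin{defn}
A \emph{rational expression} is a formal sum of formal products, all finite
and non-empty, in which each factor is either a polynomial or a symbol
$s^{-1}$, where $s$ is a previously constructed rational expression. It is
\emph{defined at} a tuple $y$ in a unital $C^*$-algebra if, for each of its
factors $s^{-1}$, the expression $s$ is defined at $y$ and $s(y)$ is
invertible in that algebra. Its value at $y$ is then obtained by carrying
out the operations. The tuples at which it is defined form its
\emph{domain}.
\end{defn}

Nothing is lost by this convention. Any formula built from polynomials by
sums, products and inverses, and in particular any expression in the sense
of \cite{Yin18}, takes this shape when the distributive law is applied from
the inside out. No terms are cancelled in the process, so the domain and
the values stay the same.

Let $\nu(r)$ be the number of inversion signs in $r$, counting nested and
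repeated ones. For instance,
$\nu\bigl(z_1(z_2+z_1^{-1})^{-1}+z_1^{-1}\bigr)=3$. If $\nu(r)=0$, then $r$
is defined everywhere and evaluates as a polynomial. Otherwise one of the
products in $r$ has a factor $s^{-1}$. Write that product as $us^{-1}v$,
and let $w$ be the sum of the other products, putting $u=1$, $v=1$ or $w=0$
for a missing part. Then
\begin{equation}\label{eq:split}
r=w+us^{-1}v,\qquad \nu(w)+\nu(u)+\nu(s)+\nu(v)=\nu(r)-1,
\end{equation}
and $r$ is defined at $y$ exactly when $w,u,s,v$ are defined at $y$ and
$s(y)$ is invertible. Note also that adding a polynomial to an expression,
or multiplying it term by term by a polynomial, changes neither $\nu$ nor
the domain.

We need one standard fact, which concerns a single tuple.

\begin{lem}\label{lem:dense}
Let $x$ be a tuple in a unital $C^*$-algebra $\A$. If a rational expression
$r$ is defined at $x$, then $r(x)$ belongs to the norm closure $\B$ of
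$\{p(x): p\text{ a polynomial}\}$.
\end{lem}

\begin{proof}
Since $\B$ is a closed unital $*$-subalgebra, it suffices to show that
$a^{-1}\in\B$ whenever $a\in\B$ is invertible in $\A$. After scaling,
$\|a\|\leq1$. The positive invertible element $a^*a$ then has its spectrum
in $(0,1]$, so $\|1-a^*a\|<1$ and
\[
a^{-1}=(a^*a)^{-1}a^*=\sum_{j\geq0}(1-a^*a)^j a^*\in\B.\qedhere
\]
\end{proof}

\section{Convergence of norms and traces}

We prove the assertions about the domain, the norm and the state together.

\begin{thm}\label{thm:main}
Let $\xn$ converge strongly to $x$, and let $r$ be a rational expression
defined at $x$. Then
\begin{enumerate}
\item[(i)] $r$ is defined at $\xn$ for all large $n$;
\item[(ii)] $\|r(\xn)\|\to\|r(x)\|$ and
$\tau^{(n)}(r(\xn))\to\tau(r(x))$.
\end{enumerate}
\end{thm}

\begin{proof}
We use induction on $\nu(r)$. The case $\nu(r)=0$ is the hypothesis. Let
$\nu(r)\geq1$, write $r=w+us^{-1}v$ as in \eqref{eq:split}, and fix
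$\varepsilon>0$. By Lemma \ref{lem:dense} we can choose a polynomial $q$
with $q(x)$ so close to $s(x)^{-1}$ that the inequalities
\begin{equation}\label{eq:test}
\|1-sq\|<\tfrac12,\qquad \|1-qs\|<\tfrac12,\qquad
\|uq\|\,\|1-sq\|\,\|v\|<\varepsilon
\end{equation}
hold when evaluated at $x$. Indeed, all three left-hand sides tend to $0$
as $q(x)\to s(x)^{-1}$.

Put $r'=w+uqv$. Each of the expressions $r'$, $1-sq$, $1-qs$, $uq$, $v$ is
defined at $x$ and has fewer inversion signs than $r$. By induction, for all
large $n$ they are defined at $\xn$, hence so are $w,u,s,v$, and
\eqref{eq:test} holds at $\xn$.

Now evaluate at $x$ or at any such $\xn$. By \eqref{eq:test} and the
geometric series, $sq$ and $qs$ are invertible and $\|(sq)^{-1}\|\leq2$.
Thus $s$ has a right and a left inverse, so it is invertible, with
$s^{-1}=q(sq)^{-1}$. This proves (i), and it also gives
\[
\|r-r'\|=\|us^{-1}(1-sq)v\|=\|uq\,(sq)^{-1}(1-sq)v\|\leq2\varepsilon.
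\]
By induction $\|r'(\xn)\|\to\|r'(x)\|$. Using the last estimate at both
$\xn$ and $x$, we obtain
\[
\limsup_{n\to\infty}\bigl|\|r(\xn)\|-\|r(x)\|\bigr|\leq4\varepsilon.
\]
States have norm one, so the convergence
$\tau^{(n)}(r'(\xn))\to\tau(r'(x))$ gives the same bound for
$\limsup_n|\tau^{(n)}(r(\xn))-\tau(r(x))|$. Letting $\varepsilon\to0$
proves (ii).
\end{proof}

The result is also stated in \cite{Yin18} for rational functions, that is,
for elements of the free field. The domain of such a function is the union
of the domains of the expressions representing it. Its value at a tuple is
the value of any representative defined there. This is unambiguous in a
$C^*$-algebra with a faithful trace: such an algebra is stably finite, and
in a stably finite algebra two representatives agree wherever both are
defined (see \cite[Theorem 7.8.3]{Coh06} and \cite{HMS18}). These facts
serve only to give a meaning to the next statement.

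\begin{cor}
Let $\tau^{(n)}$ and $\tau$ be faithful traces, let $\xn$ converge strongly
to $x$, and let $f$ be a rational function whose domain contains $x$. Then
its domain contains $\xn$ for all large $n$, and
\[
\|f(\xn)\|\to\|f(x)\|,\qquad \tau^{(n)}(f(\xn))\to\tau(f(x)).
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:main} to a representative of $f$ that is defined
at $x$.
\end{proof}

We close with two remarks on the hypotheses.

First, the conditions \eqref{eq:test} are all upper bounds on norms.
Suppose only that $\limsup_n\|p(\xn)\|\leq\|p(x)\|$ for every polynomial
$p$. Then the same induction shows that each rational expression $r$
defined at $x$ is eventually defined at $\xn$ and satisfies
$\limsup_n\|r(\xn)\|\leq\|r(x)\|$. This weaker induction hypothesis still
carries \eqref{eq:test} from $x$ to $\xn$, and the last step becomes
\[
\limsup_{n\to\infty}\|r(\xn)\|\leq\|r'(x)\|+2\varepsilon
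\leq\|r(x)\|+4\varepsilon.
\]

Second, adjoints enter the proof only through Lemma \ref{lem:dense}, but
they cannot be left out of the hypothesis. Let $U$ be the bilateral shift
on $\ell^2(\mathbb{Z})$, let $\tau$ be the vector state at $\delta_0$ on
the $C^*$-algebra it generates, and let $J_n$ be the nilpotent shift on
$\mathbb{C}^n$. If $g$ is an ordinary polynomial in one variable, without
adjoints, then $\tr_n(g(J_n))=g(0)=\tau(g(U))$. Moreover, $g(J_n)$ is the
compression of $g(U)$ to any $n$ consecutive coordinates, so
$\|g(J_n)\|\to\|g(U)\|$. Yet $U$ is invertible and no $J_n$ is.

\end{document}
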